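\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\title{A payout cap can produce chaotic equilibria\\ in a time-inconsistent dividend problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the dividend problem of Strini and Thonhauser, in which dividends and a ruin penalty are discounted at different rates. The surplus is a time-homogeneous diffusion with constant volatility. For a bounded dividend rate, any non-zero penalty and any accuracy, we construct a single smooth bounded drift with the following property. Every $1$-Lipschitz path in $[-1,1]$, scaled to a fixed small amplitude, is followed for all time by a strict equilibrium threshold, up to that accuracy and a slight change of speed. In particular, infinitely many periodic equilibria can coexist with a continuum of aperiodic ones. If the penalty is large and its discount rate is positive, the drift can be taken arbitrarily close in $L^1$ to half the maximal dividend rate. For unrestricted payments and positive discount rates we find a monotone energy. It excludes smooth cycles of the barrier for every smooth drift. For a constant non-negative drift it leaves exactly one equilibrium among all smooth time-dependent barriers that have bounded derivatives and stay away from zero and infinity.
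\end{abstract}

\section{Introduction}
In the classical dividend problem for a Brownian surplus, the company pays whenever its surplus exceeds a constant level, see \cite{SLG} and \cite{AT}. This rule takes no account of the harm done by ruin. Constraints and penalties have therefore been added, for instance by \cite{Hipp}, \cite{TA} and \cite{HJ}.

\cite{ST} discount the penalty at a rate $\beta$ different from the rate $\delta$ used for dividends. The choice $\beta=0$ penalizes the ruin probability itself. The problem becomes time-inconsistent, and they treat it as a game between successive managements in the sense of \cite{BKM}. For constant coefficients and a bounded dividend rate they find an equilibrium with a constant threshold. They motivate equilibrium behaviour by the stability it gives a company, and they attribute the form of their solution to Markovian controls and the infinite horizon. Unrestricted payments are left open.

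The strategies in this game may depend on time, although the model does not. We ask whether the equilibrium requirement really produces a stable dividend policy. The answer depends on the bound for the dividend rate.

With the bound, it need not (Theorem~\ref{thm:main}). For any $\beta\ne\delta$ and any non-zero penalty there is one smooth drift whose equilibrium thresholds approximate all $1$-Lipschitz paths in $[-1,1]$, at a small common amplitude and up to a slight change of speed. In these equilibria the management is indifferent only at the threshold itself. For $\beta>0$ and a large penalty, a drift which is $L^1$-close to a constant suffices.

Without the bound, and for $\beta>0$, the two discount rates give rise to a monotone energy (Theorem~\ref{thm:sing}). Hence no smooth barrier can cycle in equilibrium. For a constant non-negative drift there is exactly one equilibrium among the regular time-dependent barriers of Definition~\ref{def:sing}.

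Equilibrium dividend strategies for other sources of time-inconsistency are studied by \cite{ZWW} and \cite{CL}, and for singular controls by \cite{CGLL} and \cite{Chen}. It is customary to search among time-homogeneous strategies. Multiplicity of stationary equilibria is known from deterministic growth models, see \cite{KS} and \cite{EL}. Chaos is known in discrete time, for optimal plans \cite{BM} and for time-inconsistent ones \cite{Sorger,Batt}. There it is the state that moves chaotically under a fixed policy function. Here the policy and the value function themselves move, while the state is a non-degenerate scalar diffusion and only its drift is at our disposal.

Two ideas are borrowed from dynamical systems. Choosing the coefficients of a parabolic equation so that it contains prescribed dynamics goes back to \cite{Pol}. Producing chaos from transitions with oscillating tails is the mechanism of \cite{Shil} and \cite{CER}. We prove the versions that we need.

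\subsection{Specification of the model}
Fix $\sigma,\delta,L>0$, $\beta\ge0$ and $\lambda<0$, and assume $\beta\neq\delta$. The controlled surplus is
\[
dX_t=\big(\mu(X_t)-l(t,X_t)\big)\,dt+\sigma\,dW_t ,
\]
and $\tau$ is the time at which it reaches zero. The admissible controls form the set $\Theta$ of measurable functions $l:\R\times[0,\infty)\to[0,L]$. It is convenient to allow negative times. Rewards depend only on the future, so the restriction to $t\geq0$ gives the setting of \cite{ST}, where $L$ is called $L_{max}$. The reward is
\[
J(t,x,l)=\E_{t,x}\left[\int_t^\tau e^{-\delta(s-t)}l(s,X_s)\,ds+\lambda\left(e^{-\beta(\tau-t)}1_{\{\tau<\infty\}}-\alpha\right)\right],
\]
where the constant $\alpha$ has no influence on the equilibria.

Let $\cM$ be the set of smooth drifts on $[0,\infty)$ which are constant for large $x$. If $\beta=0$, we require this constant to exceed $L$. Multiplying all monetary amounts by $\sqrt2/\sigma$, we may assume $\sigma^2=2$. We do so everywhere except in the statement of Theorem~\ref{thm:main} and in Remark~\ref{rem:ex}.

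\subsection{Decomposition of the reward}
For a given control write $J=U-\lambda\alpha$ and $U=v+\lambda w$. Here $v$ is the value of the dividends and $w=\E_{t,x}[e^{-\beta(\tau-t)}1_{\{\tau<\infty\}}]$. These functions are bounded and solve
\begin{equation}\label{vw}
\begin{aligned}
v_t+v_{xx}+(\mu-l)v_x+l&=\delta v,& v(t,0)&=0,\\
w_t+w_{xx}+(\mu-l)w_x&=\beta w,& w(t,0)&=1.
\end{aligned}
\end{equation}
Solutions are understood in $W^{1,2}_{6,loc}$. We use the following standard facts for a measurable drift $a(t,x)$ with $|a|\le C_0$. The constants depend only on $C_0$. We write $\|\cdot\|$ for the supremum norm and $|\cdot|_{1/2}$ for the parabolic H\"older norm of exponent $1/2$.
\begin{itemize}
\item[(A1)] If $f_t+f_{xx}+af_x=g$ and $f(\cdot,0)$ is constant, then $|f|_{1/2}$, $|f_x|_{1/2}$ and the $W^{1,2}_6$ norms of $f$ on unit squares $Q$ are at most $C(\|f\|+\sup_Q\|g\|_{L^6(Q)})$. This estimate is local and can be rescaled \cite[Chs.~II and IV]{LSU}.
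\item[(A2)] Over a time $u\le1$, the transition density of the diffusion with drift $a$ is at most $Cu^{-1/2}e^{-c(x-x')^2/u}$ \cite{Aronson}.
\item[(A3)] It\^o's formula holds for functions in $W^{1,2}_{6,loc}$ \cite[Ch.~2]{Krylov}.
\end{itemize}
By (A3), bounded solutions of linear equations with a positive discount rate are unique and have the Feynman--Kac representation. For $\beta=0$ the same is true of solutions which vanish as $x\to\infty$ uniformly in $t$, since the surplus is either ruined or tends to infinity. The function $w$ has this property.

\section{Equilibrium thresholds and verification}
\begin{definition}[{\cite{BKM}}]
For $\hat l,l\in\Theta$, let $l_h$ equal $l$ on the time interval $[t,t+h)$ and $\hat l$ afterwards. The control $\hat l$ is an equilibrium if, for all $(t,x)$ and $l$,
\[
\liminf_{h\downarrow0}h^{-1}\big(J(t,x,\hat l)-J(t,x,l_h)\big)\ge0 .
\]
\end{definition}

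\begin{definition}
A continuous function $B:\R\to(0,\infty)$ is a \emph{strict equilibrium threshold} if the function $U$ of the control $\hat l=L1_{\{x\ge B(t)\}}$ satisfies $U_x>1$ for $x<B(t)$ and $U_x<1$ for $x>B(t)$.
\end{definition}

The name is justified by the following version of the verification theorem of \cite{ST}.

\begin{theorem}[Verification Theorem]
If $B$ is a strict equilibrium threshold, then $J(t,x,l_h)\le J(t,x,\hat l)+Ch^2$, with $C$ independent of $t,x,l$ and $h$. In particular, $\hat l$ is an equilibrium.
\end{theorem}
\begin{proof}
Let $v,w$ belong to $\hat l$. The Markov property, (A3) and \eqref{vw} give
\[
J(t,x,l_h)-J(t,x,\hat l)=\E_{t,x}\int_t^{(t+h)\wedge\tau}(l-\hat l)\Big(e^{-\delta(s-t)}(1-v_x)-\lambda e^{-\beta(s-t)}w_x\Big)ds,
\]
where the integrand is evaluated along the surplus controlled by $l$. By (A1), $v_x$ and $w_x$ are bounded. The integrand therefore equals $(l-\hat l)(1-U_x)+O(s-t)$, and its first term is non-positive.
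\end{proof}

\begin{remark}
For a strict equilibrium threshold, $V=U$ solves
\begin{equation}\label{hjb}
V_t+V_{xx}+\mu V_x+L(1-V_x)^+-\delta V+\lambda(\delta-\beta)w=0,\qquad V(t,0)=\lambda .
\end{equation}
For given $w$, this is the HJB equation of an ordinary discounted control problem. It has a bounded solution, obtained from finite horizons by means of (A1). The solution is unique, because the difference of two solutions satisfies a linear equation with bounded drift. In the time-consistent cases $\beta=\delta$ and $\lambda=0$, the function $V$ thus does not depend on $t$. There is then at most one strict equilibrium threshold, and it is constant.
\end{remark}

\section{Perturbation of a constant threshold}
Let $\mu_0\in\cM$, let $b>0$ be a constant threshold, and put $l_0=L1_{\{x\ge b\}}$. The associated functions $v_0,w_0,U_0$ depend only on $x$, and
\begin{equation}\label{U2}
U_0''=\delta v_0+\beta\lambda w_0-\mu_0U_0'-l_0(1-U_0').
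\end{equation}
Hence $U_0\in C^2$ as soon as $U_0'(b)=1$. Moreover, $w_0'<0$ and $U_0'(\infty)=0$. We call $(\mu_0,b)$ a \emph{base} if $b$ is a strict equilibrium threshold and $\gamma:=-U_0''(b)>0$.

Fix a base. Let $P_u$ and $p(u,x,x')$ be the semigroup and the transition density of $\cA_0=\partial_{xx}+(\mu_0-l_0)\partial_x$, killed at zero. For $r\in\{\beta,\delta\}$ and $x'$ in a bounded set,
\begin{equation}\label{p}
e^{-ru}\big(u^{1/2}p+u|p_x|\big)\le Ce^{-cu},\qquad \|\partial_xP_uf\|\le C(1+u^{-1/2})\|f\|.
\end{equation}
For $r>0$ this follows from (A2) and the rescaled form of (A1). For $\beta=0$ we also use
\[
\cA_0\sqrt{w_0}=-\tfrac14(w_0'/w_0)^2\sqrt{w_0}\le-c\sqrt{w_0}
\]
together with $p(1,\cdot,x')\le C\sqrt{w_0}$. Since $p$ is jointly continuous, (A1) shows that $p_x$ is jointly continuous too.

Put $R_rf(t,\cdot)=\int_0^\infty e^{-ru}P_uf(t+u,\cdot)\,du$, so that $\|\partial_xR_\delta f\|\le C\|f\|$. If $f$ vanishes for $|x-b|>\ell$ and $\ell$ is small, we split the integral at $u=\ell^2$ and obtain
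\begin{equation}\label{small}
\|R_rf\|\le C\ell\|f\|,\qquad\|\partial_xR_rf\|\le C\ell|\log\ell|\,\|f\|.
\end{equation}

The influence of future thresholds on the present one will be described by the \emph{kernel} of the base,
\[
K_0(u)=L\lambda w_0'(b)\,(e^{-\beta u}-e^{-\delta u})\,p_x(u,b,b),\qquad u>0 .
\]
It is integrable by \eqref{p}. We write $K\star y(t)=\int_0^\infty K(u)y(t+u)\,du$.

Give $C(\R)$ the topology of locally uniform convergence, and let $\cY_R=\{y\in C(\R):\|y\|\le R\}$. We call a map $\cY_R\to C(\R)$ \emph{tame} if it is continuous, has relatively compact range and commutes with time shifts.

\begin{proposition}\label{prop:red}
Let $R>0$, and let $Z\in C_c^\infty(\R)$ be such that $N(z)=\gamma z+Z(z)$ satisfies $N'>0$. Put
\[
\mu_\eta(x)=\mu_0(x)+Z'\big((x-b)/\eta\big).
\]
For small $\eta>0$ there is a tame map $\cT_\eta$ on $\cY_R$ with
\[
\lim_{\eta\to0}\ \sup_{y\in\cY_R}\|N(\cT_\eta y)-K_0\star y\|=0,
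\]
such that $b+\eta y$ is a strict equilibrium threshold for $\mu_\eta$ whenever $\cT_\eta y=y$.
\end{proposition}
\begin{proof}
Let $y\in\cY_R$, $l=L1_{\{x\ge b+\eta y(t)\}}$ and $\zeta=\mu_\eta-\mu_0$. Let $w$ belong to $(\mu_\eta,l)$, and let $V$ solve \eqref{hjb} with this $w$ and $\mu=\mu_\eta$. We shall define $\cT_\eta y$ by the point at which $V_x=1$. All estimates are uniform in $y$ and $t$. By (A1), the norms $|\cdot|_{1/2}$ of $w,w_x,V,V_x$ are bounded independently of $\eta$.

\emph{Step 1: the penalty.} Put $\hat w=w-w_0$. By \eqref{vw},
\[
\hat w=R_\beta f,\qquad f=(\zeta+l_0-l)w_x .
\]
The function $f$ is bounded and supported in $|x-b|\le C\eta$. So \eqref{small} gives $\|\hat w\|\le C\eta$ and $\|\hat w_x\|\to0$. As $\int\zeta=0$, it follows that
\begin{equation}\label{mass}
\int f(t,x)\,dx=\eta Lw_0'(b)y(t)+o(\eta).
\end{equation}

\emph{Step 2: the size of $\hat V=V-U_0$.} For some measurable $\tilde l$ with values in $[0,L]$,
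\[
\hat V_t+\hat V_{xx}+(\mu_\eta-\tilde l)\hat V_x-\delta\hat V=-\zeta U_0'-\lambda(\delta-\beta)\hat w .
\]
Thus $\|\hat V\|\le C\eta$ by (A2), and $\kappa:=\|\hat V_x\|\to0$ by (A1). We now write the equation with the operator $\cA_0$ instead. Using $(\delta-\beta)R_\delta R_\beta=R_\beta-R_\delta$, we get
\begin{equation}\label{duh}
\hat V=R_\delta(\zeta V_x+\varrho)+\lambda(R_\beta-R_\delta)f,\qquad \varrho=L(1-V_x)^+-l_0(1-V_x).
\end{equation}
The term $\varrho$ vanishes unless $1$ lies between $V_x$ and $U_0'$. Hence $|\varrho|\le L\kappa$, and by the definition of a base $\varrho$ is supported in $|x-b|\le C\kappa$. Now \eqref{small} yields
\[
\kappa\le C\eta|\log\eta|+C\kappa^2|\log\kappa| ,
\]
and therefore $\kappa\le C\eta|\log\eta|$. In particular, $V_x-1=O(\eta|\log\eta|)$ on the support of $\zeta$.

\emph{Step 3: the first derivative.} By Step 2 and \eqref{small}, the terms $\zeta(V_x-1)$ and $\varrho$ contribute $o(\eta)$ to the derivative of \eqref{duh}. To evaluate $R_\delta\zeta$, let
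\[
\Phi(x)=-\eta^2\int_{-\infty}^{(x-b)/\eta}Z(z)\,dz .
\]
Then $\Phi''=-\zeta$, and hence $\Phi=R_\delta\zeta+R_\delta(\delta\Phi-(\mu_0-l_0)\Phi')$. Here $\Phi=O(\eta^2)$, while $\Phi'=O(\eta)$ is supported in $|x-b|\le C\eta$. This gives $\partial_xR_\delta\zeta=\Phi'+o(\eta)$.

In the last term of \eqref{duh} we have $|e^{-\beta u}-e^{-\delta u}|\,|p_x|\le Ce^{-cu}$. Dominated convergence, the continuity of $p_x$ and \eqref{mass} show that its derivative at $b+\eta z$ is $\eta K_0\star y(t)+o(\eta)$. Altogether, uniformly for bounded $z$,
\begin{equation}\label{exp}
V_x(t,b+\eta z)=1+\eta\big(K_0\star y(t)-N(z)+o(1)\big).
\end{equation}

\emph{Step 4: the second derivative.} The function $(\partial_t+\partial_{xx})(\hat V-\Phi)$ equals
\[
-\mu_0\hat V_x-\zeta(V_x-1)-L\big[(1-V_x)^+-(1-U_0')^+\big]+\delta\hat V-\lambda(\delta-\beta)\hat w .
\]
It tends to zero uniformly. It is also bounded in $|\cdot|_{1/2}$, because $|\zeta|_{1/2}\le C\eta^{-1/2}$ and $V_x-1=O(\eta|\log\eta|)$ on the support of $\zeta$. By interpolation it tends to zero in the H\"older norm of exponent $1/4$. The interior Schauder estimate \cite[Ch.~IV]{LSU} then gives, for $|x-b|\le b/2$,
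\[
V_{xx}=-N'\big((x-b)/\eta\big)+U_0''(x)-U_0''(b)+o(1).
\]
Since $\inf N'>0$, we have $V_{xx}\le-c<0$ on a fixed neighbourhood of $b$. Outside this neighbourhood $V_x-1$ has the sign of $U_0'-1$, as $\kappa\to0$.

\emph{Step 5: the map.} By Step 4, $V_x(t,\cdot)-1$ has exactly one zero, at which it passes from positive to negative. Denote this zero by $b+\eta\cT_\eta y(t)$. By \eqref{exp}, $\cT_\eta y$ is uniformly bounded and the asserted limit holds.

Now fix $\eta$. The H\"older bound on $V_x$ and the inequality $V_{xx}\le-c$ make the range of $\cT_\eta$ equicontinuous. If $y_k\to y$, the corresponding controls converge almost everywhere. Compactness from (A1) and uniqueness then give locally uniform convergence of $w$, $V$ and $V_x$. Thus $\cT_\eta$ is continuous, and it clearly commutes with shifts.

Finally, at a fixed point we have $L(1-V_x)^+=l(1-V_x)$. Then $V$ solves the same linear equation as $U$, so $V=U$.
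\end{proof}

\section{Prescribing the kernel}
By Proposition~\ref{prop:red}, equilibria near a base approximately solve $N(y)=K_0\star y$, and the increasing function $N$ is ours to choose. We now show that $K_0$ can be chosen as well, up to scaling. The idea is that the kernel vanishes if the dynamics are symmetric about the threshold. A small asymmetry then determines its entire shape.

\subsection{The Laplace transform of the kernel}
Fix $r_0<\min(\beta,\delta)$ with $r_0\ne0$, and let $\Sigma=\{r_0+se^{i\phi}:s\ge0,\ |\phi|\le3\pi/4\}$. For a function $H$ which is holomorphic near $\Sigma$ and bounded on $\Sigma$, put
\[
k_H(u)=\frac{e^{-\beta u}-e^{-\delta u}}{2\pi i}\int_{\partial\Sigma}e^{ru}H(r)\,dr ,
\]
where the contour runs upwards. We say that functions converge \emph{boundedly} if they converge pointwise on $\Sigma$ and have a common bound there.

\begin{lemma}\label{lem:k}
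The Laplace transform of $k_H$ is $H(s+\beta)-H(s+\delta)$. If $H_n\to H$ boundedly, then $k_{H_n}\to k_H$ in $L^1(0,\infty)$.
\end{lemma}
\begin{proof}
The contour integral is at most $Ce^{r_0u}u^{-1}\sup_\Sigma|H|$ in modulus. Hence $|k_H(u)|\le Ce^{-cu}\sup_\Sigma|H|$. The first claim follows from the theorems of Fubini and Cauchy, and the second from dominated convergence.
\end{proof}

In particular, constant functions $H$ give $k_H=0$. For $\rho>-r_0$, the function $H(r)=1/(r+\rho)$ gives $k_H(u)=(e^{-\beta u}-e^{-\delta u})e^{-\rho u}$.

Let $I_-$ and $I_+$ be intervals adjoining $b$ from the left and from the right. Let $a$ be a bounded drift on them, and put $\omega(x)=\exp\int_b^xa$. A \emph{test function} on $I_\pm$ has $\int\omega(|\psi'|^2+|\psi|^2)<\infty$ and vanishes at the endpoint other than $b$, if that endpoint is finite. We assume that
\begin{equation}\label{poinc}
\int\omega|\psi'|^2\ge-2r_0\int\omega|\psi|^2\quad\text{for all test functions }\psi,
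\end{equation}
which is automatic if $r_0>0$. For $r\in\Sigma$ let $\varphi_\pm$ be the test function with $(\omega\varphi')'=r\omega\varphi$ and $\varphi(b)=1$. Put $m_\pm(r)=\mp\varphi_\pm'(b)$.

\begin{lemma}\label{lem:m}
\begin{enumerate}
\item[(i)] The functions $m_\pm$ are well defined and holomorphic near $\Sigma$. For every $c>0$ we have $|m_-/(m_-+cm_+)|\le\sqrt2$ on $\Sigma$.
\item[(ii)] Let $a=\bar a+hg$ on $I_-$, where $g$ is bounded with bounded support, and let \eqref{poinc} hold for all small $h\geq0$. Suppose that either $\bar a=L/2$ and $I_-=(-\infty,b)$, or $\bar a=0$ and $I_-=(0,b)$. Then, as $h\downarrow0$,
\[
\frac1h\left(\frac{m_-^h(r)}{m_-^0(r)}-1\right)\longrightarrow-\int_{I_-}g\,\Psi_r\,dx\quad\text{boundedly}.
\]
Here $\Psi_r(x)=e^{-\sqrt{\bar a^2+4r}\,(b-x)}$ in the first case, and $\Psi_r(x)=\sinh(2\sqrt r\,x)/\sinh(2\sqrt r\,b)$ in the second.
\end{enumerate}
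\end{lemma}
\begin{proof}
(i) We have
\[
\int\omega(|\psi'|^2+r|\psi|^2)=\int\omega(|\psi'|^2+r_0|\psi|^2)+(r-r_0)\int\omega|\psi|^2 .
\]
By \eqref{poinc}, this number lies in the angle spanned by $1$ and $r-r_0$, and its modulus is at least $c\int\omega(|\psi'|^2+(1+|r|)|\psi|^2)$. The Lax--Milgram lemma gives existence, uniqueness and holomorphy of $\varphi_\pm$. For each test function with $\psi(b)=1$,
\begin{equation}\label{weak}
m_\pm=\int\omega(\varphi_\pm'\psi'+r\varphi_\pm\psi).
\end{equation}
Taking $\psi=\bar\varphi_\pm$ shows that $m_-$ and $m_+$ lie in a common angle of opening at most $3\pi/4$. This proves the bound.

(ii) We use \eqref{weak} for $h$ and for $0$, each solution serving as the test function for the other. This gives
\[
m_-^h-m_-^0=\int(\omega_h-\omega_0)(\varphi_h'\varphi_0'+r\varphi_h\varphi_0).
\]
Since $|\omega_h/\omega_0-1|\le Ch$, the lower bound in (i) yields $|m_-^h-m_-^0|\le Ch|m_-^hm_-^0|^{1/2}$. Hence $|m_-^h/m_-^0-1|\le Ch$ on $\Sigma$.

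For fixed $r$, the solutions $\varphi_h$ converge to $\varphi_0$ in the norm of the test functions. So the derivative of $m_-^h$ at $h=0$ is
\[
-\int\Big(\int_x^bg\Big)(\omega_0\varphi_0\varphi_0')'\,dx=-\int g\,\omega_0\varphi_0\varphi_0'\,dx .
\]
Inserting the explicit solution gives $\omega_0\varphi_0\varphi_0'=m_-^0\Psi_r$.
\end{proof}

For a base, take $a=\mu_0-l_0$, $I_-=(0,b)$ and $I_+=(b,\infty)$. For $x\le b$, the Green function $\int_0^\infty e^{-ru}p(u,x,b)\,du$ equals $\varphi_-(x)/(m_-+m_+)$. We take its difference at $r=s+\beta$ and $r=s+\delta$ and differentiate at $x=b$, which \eqref{p} permits. Under \eqref{poinc}, comparison with Lemma~\ref{lem:k} gives
\begin{equation}\label{KH}
K_0=L\lambda w_0'(b)\,k_H,\qquad H=\frac{m_-}{m_-+m_+}.
\end{equation}

\subsection{Construction of the base}
Let $m(r)$ be the positive root of $m^2+Lm/2=r$ for $r>0$. Note that $m(r)<2r/L$.

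\begin{proposition}\label{prop:base}
Let $K\in L^1(0,\infty)$ and $\eps>0$. The following holds for every sufficiently small $\theta>0$.
\begin{enumerate}
\item[(a)] For every $\lambda<0$ there are a base and a number $c_0>0$ with
\[
\int_0^\infty\big|c_0^{-1}\theta K_0(\theta u)-K(u)\big|\,du\le\eps .
\]
\item[(b)] If $\beta>0$ and $|\lambda|$ is sufficiently large, we can in addition achieve that $c_0\le\eps$, that $\gamma$ lies between $m(\beta)$ and $m(\delta)$, and that $\|\mu_0-L/2\|+\|\mu_0-L/2\|_{L^1}\le\eps$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $\ell>0$ with $\sqrt\delta\sinh(\sqrt\delta\,\ell)<L$. For (b) we use the first case of Lemma~\ref{lem:m}(ii). For (a) we use the second case with $b=\ell$. Two integrations by parts give
\begin{equation}\label{sine}
\int_{I_-}\sin\big(\nu(b-x)\big)\Psi_r(x)\,dx=\frac{\nu}{4(r+\rho)},\qquad\rho=\frac{\bar a^2+\nu^2}4 .
\end{equation}
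This holds for all $\nu>0$ in the first case, and for positive multiples $\nu$ of $\pi/\ell$ in the second.

The functions $ue^{-\kappa u}$, $\kappa>0$, span a dense subspace of $L^1(0,\infty)$, by the Hahn--Banach theorem and the uniqueness of Laplace transforms. So we may assume that $K$ is a finite sum $\sum_jd_jue^{-\kappa_ju}$. Choose permitted values $\rho_j$ in \eqref{sine} with $\theta\rho_j\to\kappa_j$ as $\theta\to0$, and put
\[
H_\theta(r)=\frac1{\theta^2(\delta-\beta)}\sum_j\frac{d_j}{r+\rho_j}.
\]
Then $\theta k_{H_\theta}(\theta\,\cdot)\to K$ in $L^1$. Fix any $\theta$ for which the error is below $\eps/2$. By \eqref{sine}, a finite sum $g$ of sines satisfies $-\int g\Psi_r=H_\theta(r)$. In view of \eqref{KH}, it remains to find bases for which a positive multiple of $k_H$ is arbitrarily close to $k_{H_\theta}$ in $L^1$.

\medskip\noindent\emph{The case of a large penalty.} Take $r_0=\min(\beta,\delta)/2$. Regard $g$ as a function of $b-x$, and multiply it by a smooth cutoff with compact support in $(0,\infty)$. The real part of $\sqrt{\bar a^2+4r}$ has a positive lower bound on $\Sigma$. Hence $-\int g\Psi_r$ converges boundedly to $H_\theta$ as the cutoff increases to one, and by Lemma~\ref{lem:k} we may fix a cutoff with as small an error as we like.

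Let $\mu_0=L/2+hg$, with threshold $b$. Then $m_+=m$, and this is also the function $m_-^0$ of Lemma~\ref{lem:m}(ii). As $b\to\infty$, the function $m_-$ for $(0,b)$ tends pointwise to the function $m_-^h$ for $(-\infty,b)$, as the explicit solution to the left of the support of $g$ shows. By Lemma~\ref{lem:m}(i), $H$ tends boundedly to $m_-^h/(m_-^h+m_-^0)$. Lemmas~\ref{lem:k} and~\ref{lem:m}(ii) now show that $4k_H/h$ is as close to $k_{H_\theta}$ as required, if first $h$ is small and then $b$ is large.

Next we make $b$ an equilibrium. Matching $v_0$ and $v_0'$ at $b$ gives
\[
v_0'(b)=\frac L\delta\,m(\delta)H(\delta).
\]
For small $h$ and large $b$ this is close to $Lm(\delta)/(2\delta)\in(0,1)$. The condition $U_0'(b)=1$ means that $\lambda=(1-v_0'(b))/w_0'(b)$. This expression is continuous in $b$. It tends to $-\infty$, because $w_0'(b)=-m(\beta)w_0(b)\to0$. So every sufficiently large $|\lambda|$ occurs.

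For $x\ge b$, the function $U_0'$ is a convex combination of $e^{-m(\delta)(x-b)}$ and $e^{-m(\beta)(x-b)}$. This gives $U_0'<1$ for $x>b$, as well as the claim on $\gamma$. Suppose that $U_0'=1$ somewhere to the left of $b$. At the largest such point $x_1$ we have $U_0''(x_1)\ge0$. But $\delta v_0+\beta\lambda w_0$ is increasing, so \eqref{U2} gives
\begin{equation}\label{left}
U_0''(x_1)<U_0''(b)+\mu_0(b)-\mu_0(x_1).
\end{equation}
The right-hand side is at most $-\gamma+h\|g\|$, which is negative for small $h$. This contradiction shows that $(\mu_0,b)$ is a base. The remaining claims in (b) hold for small $h$, since $c_0=L\lambda w_0'(b)h/4\le Lh/4$.

\medskip\noindent\emph{The case of an arbitrary penalty.} We first consider a limiting model on $[0,2\ell]$ with threshold $\ell$. Its net drift is $hg$ on $(0,\ell)$ and zero on $(\ell,2\ell)$. The functions $f=v_0,w_0$ are continuous and satisfy $f'(\ell+)=\chi f'(\ell-)$ for a constant $\chi\ge0$. At the right endpoint we impose $v_0(2\ell)=L/\delta$ and $w_0(2\ell)=0$.

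For $h=\chi=0$ these linear problems have unique solutions, which are constant on $[\ell,2\ell]$. On $[0,\ell]$ they satisfy
\[
U_0'\ge v_0'\ge \frac{L}{\sqrt\delta\sinh(\sqrt\delta\,\ell)}>1 .
\]
By continuity we can fix $\chi\in(0,1)$ such that, for all small $h$,
\begin{equation}\label{ideal}
\inf_{[0,\ell)}U_0'>1>\sup_{(\ell,2\ell]}U_0' .
\end{equation}

We approximate this model by drifts $\mu^M\in\cM$, $M\to\infty$. With $I_M=[\ell,\ell+1/M]$, we require that $\mu^M>L$ on $I_M$, that $\mu^M\ge L$ on $[\ell,\infty)$, that $\mu^M=L+M$ on $[2\ell,\infty)$, and that
\[
\int_0^\ell|\mu^M-hg|\to0,\qquad\int_{I_M}\mu^M\to\log\frac1\chi,\qquad\int_{\ell+1/M}^{2\ell}(\mu^M-L)\to0 .
\]
Let the threshold $b$ lie in $I_M$, and put $\tilde\omega(x)=\exp\int_0^x(\mu^M-l_0)$. On $[0,2\ell]$ the functions $\tilde\omega$ stay between positive constants. They converge, uniformly outside $I_M$, to a function which jumps by the factor $1/\chi$ at $\ell$. In terms of $F=\tilde\omega f'$, each of our equations reads
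\[
f'=F/\tilde\omega,\qquad F'=\tilde\omega\,(rf-\text{source}).
\]
The solution on $[2\ell,\infty)$ imposes the condition
\[
f(2\ell)-f(\infty)=-\frac{f'(2\ell)}{M/2+\sqrt{M^2/4+r}},
\]
which tends to a Dirichlet condition. Hence $(f,F)$ converges uniformly on $[0,2\ell]$ to its counterpart in the limiting model, uniformly in $b\in I_M$.

By \eqref{ideal}, for large $M$ we have $U_0'>1$ on $[0,\ell]$ and $U_0'<1$ on $[\ell+1/M,2\ell]$. Beyond $2\ell$ the function $U_0'$ decreases. The intermediate value theorem gives a threshold $b\in I_M$ with $U_0'(b)=1$. At any point of $I_M$ where $U_0'=1$, equation \eqref{U2} yields $U_0''\le L-\mu^M<0$. So $b$ is the only such point, and $(\mu^M,b)$ is a base.

Condition \eqref{poinc} holds with some $r_0<0$ which is independent of $M$ and of small $h$. On $(0,b)$, and in the limiting model, this is Poincar\'e's inequality. On $(b,\infty)$ the weight is non-decreasing and satisfies $\int_b^x\omega\le(\ell+1)\omega(x)$. Integration by parts then gives $\int\omega|\psi|^2\le4(\ell+1)^2\int\omega|\psi'|^2$.

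The two halves of the limiting model are mirror images for $h=0$. Hence $H$ tends to $m_-^h/(m_-^h+m_-^0/\chi)$ as $M\to\infty$, and the convergence is bounded by Lemma~\ref{lem:m}(i). As before, $(1+\chi)^2k_H/(\chi h)$ is as close to $k_{H_\theta}$ as required, if first $h$ is small and then $M$ is large.
\end{proof}

\section{Following a prescribed path}
We use our freedom in $N$ and $K_0$ to imitate the differential equation
\begin{equation}\label{ode}
P(\partial)y=f(y),\qquad P(s)=1-\frac s4-\frac{s^3}{16},
\end{equation}
where $\partial=d/dt$ and $f$ essentially rounds to the nearest integer. The roots of $P$ are $2$ and $-1\pm i\sqrt7$. Define $G=1_{[0,\infty)}+\rho$, where
\[
\rho(u)=\begin{cases}\frac12e^{2u},&u<0,\\[2pt]
-\frac12e^{-u}\big(\cos\sqrt7u-\frac1{\sqrt7}\sin\sqrt7u\big),&u\ge0.\end{cases}
\]
The values of $G,G',G''$ at zero are $\frac12,1,2$ from both sides, and $P(\partial)G=1_{[0,\infty)}$. Thus $\Gamma=G'$ is an exponentially decaying fundamental solution of $P(\partial)$. For bounded functions, \eqref{ode} becomes $y=\Gamma*f(y)$, where $*$ denotes convolution on $\R$.

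\subsection{Realization of the differential equation}
\begin{proposition}\label{prop:real}
Let $f$ be smooth with $f(z)-z$ periodic, and let $R,\nu,\eps>0$. For every sufficiently small $\theta>0$ and every $\lambda<0$ there are $\mu\in\cM$, numbers $b>R\eta>0$ and a tame map $\cS$ on $\cY_R$ with
\begin{equation}\label{S}
\|\cS y-\Gamma*f(y)\|\le\nu\qquad(y\in\cY_R),
\end{equation}
such that $b+\eta y(t/\theta)$ is a strict equilibrium threshold whenever $\cS y=y$. If $\beta>0$ and $|\lambda|$ is sufficiently large, we can achieve $\|\mu-L/2\|_{L^1}\le\eps$ and $\|\mu-L/2\|<2\max(\beta,\delta)/L$.
\end{proposition}
\begin{proof}
For $h>0$ let $Qy(t)=\int_0^\infty h^{-1}e^{-u/h}y(t+u)\,du$. This operator inverts $1-h\partial$, and $\partial Q=(Q-1)/h$. Hence $P(\partial)Q^3$ is a polynomial in $Q$ with constant term $A=1/(16h^3)$. In other words,
\[
P(\partial)Q^3y=Ay-K\star y\quad\text{for some }K\in L^1(0,\infty).
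\]
For bounded continuous $e$, a solution of $Ay-K\star y=e$ is therefore
\begin{equation}\label{inv}
y=(1-h\partial)^3(\Gamma*e)=A^{-1}e+\Gamma_h*e,
\end{equation}
where $\Gamma_h=\Gamma-3h\Gamma'+3h^2\Gamma''-h^3(16\Gamma-4\Gamma')$. For small $h$, the function $n(z)=Az-f(z)$ has a positive derivative. Given a tame map $E$ with $\|Ey\|\le\nu_1$, define the tame map
\[
\cS y=n^{-1}\big(Ey+A\,\Gamma_h*(f(y)+Ey)\big).
\]
As $h\to0$, we have $\Gamma_h\to\Gamma$ in $L^1$ and $n^{-1}(Az)\to z$ locally uniformly. So we can fix $h$ and $\nu_1\le1$ such that \eqref{S} holds for every such $E$. A fixed point of $\cS$ satisfies \eqref{inv} with $e=f(y)+Ey$, and hence
\begin{equation}\label{fix}
n(y)=K\star y+Ey .
\end{equation}

Now take a base from Proposition~\ref{prop:base} for this $K$, with an error of at most $\nu_1/(2R)$. Choose $N$ in Proposition~\ref{prop:red} equal to $c_0n$ on the compact interval $I=\{z:|n(z)|\le R\|K\|_{L^1}+1\}$. Let $\cT$ be the map $\cT_\eta$ written in the time variable $t/\theta$, and put
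\[
Ey=c_0^{-1}N(\cT y)-K\star y .
\]
This map is tame, and $\|Ey\|\le\nu_1$ for small $\eta$. As $N$ is increasing, $\cT y$ takes its values in $I$, so that $n(\cT y)=K\star y+Ey$. Comparison with \eqref{fix} shows that every fixed point of $\cS$ is a fixed point of $\cT$. Thus $\mu=\mu_\eta$ has the required property.

For the last claim we use Proposition~\ref{prop:base}(b), with $c_0$ so small that $c_0n'\le\gamma$ on $I$. Then $N$ can be chosen with $0<N'\le2\gamma$. This gives $\|Z'\|\le\gamma\le m(\max(\beta,\delta))<2\max(\beta,\delta)/L$. Finally, $\mu_0-L/2$ is as small as we wish in both norms, and $\|\mu_\eta-\mu_0\|_{L^1}=O(\eta)$.
\end{proof}

\subsection{Solutions along a given walk}
The function $G$ describes a transition between two neighbouring integers. Its oscillating tail holds the next transition in place, whichever direction that transition takes. The next lemma makes this precise.

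\begin{lemma}\label{lem:walk}
There are arbitrarily large $T$ for which some $\nu\in(0,1/4)$ has the following property. Let $f$ be continuous and non-decreasing, with $f(z)=j$ whenever $j\in\Z$ and $|z-j|\le\frac12-\nu$. Let $\cS$ be a tame map on $\cY_R$ which satisfies \eqref{S}. Let $(j_k)_{k\in\Z}$ be integers with $|j_k|\le R-1$ and $|j_k-j_{k-1}|=1$.

Then there are a fixed point $y$ of $\cS$ and times $t_k$ such that
\[
t_0=0,\qquad|t_{k+1}-t_k-T|\le1,\qquad|y-j_k|\le1\ \text{ on }[t_k,t_{k+1}).
\]
If $(j_k)$ is periodic, $y$ can be chosen periodic.
\end{lemma}
\begin{proof}
For $u>0$ we have $2|\rho(u)|\le e^{-u}(1+u)<1$. Together with $G'(0)=1$, this gives a constant $c_1>0$ with
\begin{equation}\label{rho}
|\rho(u)|\le\tfrac12-c_1\min(|u|,1)\qquad(u\in\R).
\end{equation}
Let $T$ be a large zero of $\rho$ with $\rho'(T)>0$. Then $\rho(T+s)=\sqrt{2/7}\,e^{-T-s}\sin\sqrt7s$. As $\sqrt7<\pi$, we obtain
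\begin{equation}\label{sign}
\rho(T+1)\ge ce^{-T},\qquad\rho(T-1)\le-ce^{-T}.
\end{equation}
In this proof $c$ and $C$ denote absolute constants. Put $\kappa=e^{-2T}$ and $s_k=j_k-j_{k-1}$.

\emph{The unknowns.} They are the gaps $g\in[T-1,T+1]^\Z$ and a remainder $r\in C(\R)$ with
\begin{equation}\label{rem}
\|r\|\le\kappa,\qquad|r(t)-r(t')|\le\kappa|t-t'|+2\nu .
\end{equation}
These pairs form a closed convex subset of the Fr\'echet space $\R^\Z\times C(\R)$. Given $(g,r)$, let $t_0=0$ and $t_{k+1}=t_k+g_k$. Let $\pi_g$ be piecewise linear with $\pi_g(kT)=t_k$, and let $Y=j_k$ on $[t_k,t_{k+1})$. Put
\[
y^\circ=\Gamma*Y+r\circ\pi_g^{-1}=Y+\sum_ks_k\rho(\cdot-t_k)+r\circ\pi_g^{-1}.
\]
The mismatch at $t_k$ is $d_k=y^\circ(t_k)-\frac12(j_{k-1}+j_k)$. The decay of $\rho$ gives
\begin{equation}\label{d}
d_{k+1}=s_k\rho(g_k)+O(e^{-2T}).
\end{equation}
Let $d(\cdot)$ interpolate the values $d_k$ linearly between the times $t_k$, and set $y=y^\circ-d$.

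\emph{The shape of $y$.} Given $t$, let $t_k$ be a nearest node. The function $y-Y-s_k\rho(\cdot-t_k)$ vanishes at $t_k$. By \eqref{rem}, \eqref{d} and the decay of $\rho$ and $\rho'$, its modulus at $t$ is at most $Ce^{-T/2}\min(|t-t_k|,1)+2\nu$. For large $T$, \eqref{rho} therefore gives
\[
|y(t)-Y(t)|\le\tfrac12-\tfrac12c_1\min(|t-t_k|,1)+2\nu .
\]
Hence $\|y-Y\|\le1$, so that $y\in\cY_R$ and $\|f(y)-Y\|\le1$. For small $\nu$ we also have $f(y)=Y$, except within distance $6\nu/c_1$ of the nodes. It follows that $\Gamma*(f(y)-Y)$ and its derivative are bounded by $C\nu$.

\emph{The fixed point.} Put
\[
r^*=(\cS y-\Gamma*Y)\circ\pi_g,
\]
and let $g_k^*$ be the point of $[T-1,T+1]$ nearest to $g_k-s_kd_{k+1}$. By \eqref{S}, we have $\|r^*\|\le C\nu$ and $|r^*(t)-r^*(t')|\le C\nu|t-t'|+2\nu$. So $r^*$ satisfies \eqref{rem} once $C\nu\le\kappa$. The map $(g,r)\mapsto(g^*,r^*)$ is continuous and has relatively compact range, since $\cS$ is tame. By the Schauder--Tychonoff theorem it has a fixed point.

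By \eqref{sign} and \eqref{d}, the number $s_kd_{k+1}$ is positive if $g_k=T+1$ and negative if $g_k=T-1$. At the fixed point every gap is therefore interior, which forces $d_{k+1}=0$ for all $k$. Thus $y=y^\circ$, and $r=r^*$ says that $y=\cS y$.

If $(j_k)$ has period $p$, we restrict the map to pairs in which $g$ has period $p$ and $r$ has period $pT$. This set is invariant because $\cS$ commutes with shifts, and the resulting $y$ has period $t_p$.
\end{proof}

\subsection{The equilibria}
\begin{theorem}\label{thm:main}
Let $\sigma,L,\delta>0$, let $\beta\ge0$ with $\beta\ne\delta$, and let $0<\eps<1$.
\begin{enumerate}
\item[(a)] For every $\lambda<0$ there are a drift $\mu\in\cM$ and numbers $b>\eta>0$ with the following property. For every $1$-Lipschitz function $\xi:[0,\infty)\to[-1,1]$ there are a strict equilibrium threshold $B$ and a piecewise linear time change $\pi$, with $\pi(0)=0$ and slopes in $[1-\eps,1+\eps]$, such that
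\[
\sup_{t\ge0}\left|\frac{B(\pi(t))-b}{\eta}-\xi(t)\right|\le\eps .
\]
If $\xi$ is periodic, $B$ can be chosen periodic.
\item[(b)] If $\beta>0$ and $|\lambda|$ is sufficiently large, depending on $\eps$ and the other parameters, the drift in (a) can be chosen with
\[
\int_0^\infty\Big|\mu(x)-\frac L2\Big|\,dx\le\eps,\qquad\sup_{x\ge0}\Big|\mu(x)-\frac L2\Big|<\frac{\sigma^2\max(\beta,\delta)}{L}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Fix an integer $q\ge3/\eps$ and put $R=q+2$. Take $T>2/\eps$ and $\nu$ from Lemma~\ref{lem:walk}. Choose $f$ as in that lemma, smooth and with $f(z)-z$ periodic. Proposition~\ref{prop:real}, applied with $\theta T<1/q$, gives $\mu$, $b$, $\cS$ and an amplitude $\eta_0$. Set $\eta=q\eta_0$. None of these choices depends on $\xi$. Part (b) follows from the last claim of Proposition~\ref{prop:real} on undoing the normalization $\sigma^2=2$.

Extend $\xi$ to a $1$-Lipschitz function $\R\to[-1,1]$, periodically if $\xi$ is periodic. Choose $\Delta\le1/q$ so close to $\theta T$ that $\theta(T\pm1)/\Delta\in[1-\eps,1+\eps]$. In the periodic case we also arrange that some period of $\xi$ is an even multiple of $\Delta$.

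Let $j_k$ be the integer in $(q\xi(k\Delta)-1,\,q\xi(k\Delta)+1]$ which has the parity of $k$. Then $|j_k|\le q+1$. The difference $j_k-j_{k-1}$ is odd and has modulus less than $3$, so it equals $\pm1$. The sequence $(j_k)$ is periodic if $\xi$ is.

Lemma~\ref{lem:walk} provides $y$ and $(t_k)$, and $B(t)=b+\eta_0y(t/\theta)$ is a strict equilibrium threshold. Define $\pi$ by $\pi(k\Delta)=\theta t_k$ and linear interpolation. For $k\Delta\le t<(k+1)\Delta$,
\[
|y(\pi(t)/\theta)-q\xi(t)|\le1+|j_k-q\xi(k\Delta)|+q\Delta\le3 .
\]
Division by $q$ completes the proof.
\end{proof}

\begin{remark}
This is the sense in which the equilibria are chaotic. Let $\eps=1/5$. For any signs $a_0,a_1,\dots\in\{-1,1\}$ take $\xi(t)=a_k(1-|t-2k-1|)$ on $[2k,2k+2]$. The successive passages of $|B-b|/\eta$ from $1/5$ to $4/5$ then occur on the sides $a_0,a_1,\dots$ of $b$. So one model has equilibria with every possible sequence of high and low phases. Infinitely many of them are periodic, and a continuum are not. Their value functions are pairwise different, because $U$ determines a strict threshold.
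\end{remark}

\begin{remark}\label{rem:ex}
The second numerical example of \cite{ST} has $\mu=2$, $\sigma=1$, $\delta=0.1$, $\beta=0.2$ and $L=4$, so that $\mu=L/2$. For these data and a sufficiently large penalty, Theorem~\ref{thm:main}(b) gives chaotic equilibria with a drift between $1.95$ and $2.05$. The proof does not show that the values of $\lambda$ used there are large enough.
\end{remark}

\section{Unrestricted dividend payments}
We now remove the bound $L$ and assume $\beta>0$. Under a barrier $B$ the company pays out any surplus above $B(t)$. For $0<x<B(t)$, the functions $v$ and $w$ solve \eqref{vw} with $l=0$, and
\[
v_x(t,B(t))=1,\qquad w_x(t,B(t))=0 .
\]
Above the barrier they continue with slopes $1$ and $0$. As $L\to\infty$, equation \eqref{hjb} formally turns into a variational inequality, which we take as the definition of equilibrium. See \cite{CGLL} for the stationary analogue in a related problem.

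\begin{definition}\label{def:sing}
A barrier $B:[0,\infty)\to(0,\infty)$ is \emph{regular} if it is smooth and $B$, $1/B$ and each derivative of $B$ are bounded. It is an \emph{equilibrium barrier} if $U=v+\lambda w$ satisfies, for $x\ne B(t)$,
\[
\max\{1-U_x,\ U_t+U_{xx}+\mu U_x-\delta v-\beta\lambda w\}=0 .
\]
\end{definition}

For a constant barrier $b$ we write $v_b,w_b,U_b$, and we put
\[
S(b)=U_b''(b-)=\delta v_b(b)+\beta\lambda w_b(b)-\mu(b).
\]

\begin{theorem}\label{thm:sing}
Let $\beta,\delta>0$, $\beta\ne\delta$ and $\lambda<0$.
\begin{enumerate}
\item[(a)] For any smooth drift, every regular equilibrium barrier satisfies $B'(t)\to0$ and $S(B(t))\to0$ as $t\to\infty$. In particular, a smooth periodic equilibrium barrier is constant.
\item[(b)] If $\mu\ge0$ is constant, then $S$ has a unique zero $b^*>0$, and $B\equiv b^*$ is the only regular equilibrium barrier.
\end{enumerate}
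\end{theorem}
\begin{proof}
Let $B$ be a regular equilibrium barrier. After the change of variable $x\mapsto x/B(t)$, the Schauder estimates \cite[Ch.~IV]{LSU} show that $v$, $w$ and each of their derivatives are bounded on $0\le x\le B(t)$.

Since $U_x\ge1$ with equality at the barrier, $U_{xx}(t,B(t)-)\le0$. On the other hand, $U_t$ and $U_x$ are continuous across the barrier. The second expression in Definition~\ref{def:sing} vanishes below the barrier, so its limit from above is $-U_{xx}(t,B(t)-)$. This limit is non-positive, and hence
\begin{equation}\label{fit}
U_{xx}(t,B(t)-)=0 .
\end{equation}

\emph{The energy.} Put $Df=f_x+\mu f$, $\cK f=-(Df)_x$ and $\omega(x)=\exp\int_0^x\mu$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2((0,B(t)),\omega\,dx)$, so that
\[
\langle Df,g\rangle=[\omega fg]_0^{B}-\langle f,g_x\rangle .
\]
Let $f_1=v_x-1$, $f_2=\lambda w_x$ and $z=f_1+f_2$. From \eqref{vw} we obtain
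\[
\partial_tf_i=\cK f_i+r_if_i+\phi_i,\qquad Df_i(t,0)=c_i,\qquad f_i(t,B(t))=0,
\]
where $(r_1,\phi_1,c_1)=(\delta,\delta-\mu',-\mu(0))$ and $(r_2,\phi_2,c_2)=(\beta,0,\beta\lambda)$. Define
\[
E_i=\tfrac12\|Df_i\|_2^2+\tfrac12r_i\|f_i\|_2^2+\langle\phi_i,f_i\rangle+c_if_i(t,0).
\]
At the barrier we have $\partial_tf_i=-B'\partial_xf_i$. Integration by parts therefore gives
\begin{equation}\label{Ei}
E_i'=\|\partial_tf_i\|_2^2-\tfrac12\omega(B)\,B'\,\big(\partial_xf_i(t,B)\big)^2 .
\end{equation}
By \eqref{fit} the two boundary terms are equal. Hence $(E_1-E_2)'=\langle z_t,\partial_tf_1-\partial_tf_2\rangle$.

Again by \eqref{fit}, $z_t$ vanishes at the barrier. Moreover, $Dz_t(t,0)=0$ and
\begin{equation}\label{ztt}
z_{tt}=\cK z_t+\delta\,\partial_tf_1+\beta\,\partial_tf_2 .
\end{equation}
So $(\|z_t\|_2^2)'=2\|Dz_t\|_2^2+2\langle z_t,\delta\partial_tf_1+\beta\partial_tf_2\rangle$. Adding the two identities, we find that the energy
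\[
\mathcal E=(\beta-\delta)(E_1-E_2)+\|z_t\|_2^2
\]
satisfies
\begin{equation}\label{energy}
\mathcal E'=2\|Dz_t\|_2^2+(\beta+\delta)\|z_t\|_2^2\ge0 .
\end{equation}

\emph{Proof of (a).} We argue as in LaSalle's invariance principle. The energy is bounded and monotone, so it converges. For any $t_n\to\infty$, a subsequence of the shifts of $(B,v,w)$ by $t_n$ converges locally with all derivatives. The limit has constant energy, and so $z_t=0$ there by \eqref{energy}.

Together with \eqref{ztt} and $\beta\ne\delta$, this gives $\partial_tf_2=0$ for the limit. Thus $f_2(t,\cdot)$ solves $(\cK+\beta)f_2=0$ and vanishes at the barrier. It is not identically zero, since $c_2\ne0$, and hence $\partial_xf_2\ne0$ at the barrier. Now $\partial_tf_2=-B'\partial_xf_2$ shows that the limiting barrier is a constant $b$. By uniqueness the limits of $v,w$ are $v_b,w_b$, and $S(b)=0$ by \eqref{fit}. This proves (a).

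\emph{Proof of (b): existence.} Let $W_r$ solve $W''+\mu W'=rW$ with $W(0)=0$ and $W'(0)=1$. The ratio $x_r=W_r/W_r'$ satisfies $x_r'=1+\mu x_r-rx_r^2>0$ and $x_r(0)=0$. We have $v_b(b)=x_\delta(b)$ and $w_b(b)=\exp(-\beta\int_0^bx_\beta)$. Hence
\[
S'>0,\qquad S(0+)=\beta\lambda-\mu<0,\qquad S(\infty)=1/x_\delta(\infty)>0,
\]
and $S$ has a unique zero $b^*$.

For this barrier $U'''(b^*-)=\delta$, so $U'>1$ just below $b^*$. The argument leading to \eqref{left} extends this inequality to $[0,b^*)$. Above $b^*$, the second expression in Definition~\ref{def:sing} equals $-\delta(x-b^*)$. Thus $b^*$ is an equilibrium barrier.

\emph{Proof of (b): uniqueness.} We bound the energy from below by a function of $b=B(t)$. Let $f_i^b$ and $e_i(b)$ be the values of $f_i$ and $E_i$ for the constant barrier $b$. The computation behind \eqref{Ei} gives
\begin{equation}\label{ei}
e_i'(b)=-\tfrac12\omega(b)\,(f_i^b)'(b)^2 .
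\end{equation}
With the boundary conditions $Dg(0)=0$ and $g(b)=0$, the operator $\cK$ is self-adjoint and non-negative. The differences $g_i=f_i-f_i^b$ lie in its domain, and
\[
E_i=e_i(b)+\tfrac12\langle(\cK+r_i)g_i,g_i\rangle,\qquad z_t=(\cK+\delta)g_1+(\cK+\beta)g_2 .
\]
Put $g=g_1+g_2$. Expanding the squares shows that
\begin{equation}\label{split}
\mathcal E=(\beta-\delta)\big(e_1(b)-e_2(b)\big)+\tfrac12\|z_t\|_2^2+\tfrac12\langle(\cK+\delta)g,(\cK+\beta)g\rangle .
\end{equation}

Let $\psi_n$ be orthonormal eigenfunctions of $\cK$ with eigenvalues $k_n$. Let $u_r$ solve $(\cK+r)u_r=0$ with $Du_r(0)=0$ and $u_r(b)=1$. Green's formula gives
\[
(k_n+r)\langle\psi_n,u_r\rangle=-\omega(b)\psi_n'(b),\qquad(\beta-\delta)\langle u_\delta,u_\beta\rangle=\omega(b)\big(u_\beta'(b)-u_\delta'(b)\big).
\]
By Parseval's identity,
\[
\Lambda(b):=\frac{u_\beta'(b)-u_\delta'(b)}{\beta-\delta}=\omega(b)\sum_n\frac{\psi_n'(b)^2}{(k_n+\delta)(k_n+\beta)}>0 .
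\]
By \eqref{fit} we have $-S(b)=g'(b)=\sum_n\langle g,\psi_n\rangle\psi_n'(b)$. The Cauchy--Schwarz inequality and \eqref{split} now yield
\begin{equation}\label{lower}
\mathcal E(t)\ge e(B(t)),\qquad e:=(\beta-\delta)(e_1-e_2)+\frac{\omega S^2}{2\Lambda}.
\end{equation}

We claim that $b^*$ is a strict local minimum of $e$. Put $\kappa=(f_1^{b^*})'(b^*)=-(f_2^{b^*})'(b^*)$. We have $\partial_bf_i^b=-(f_i^b)'(b)\,u_{r_i}$, and $U'''(b^*-)=\delta$ for the barrier $b^*$. Therefore
\[
S'(b^*)=\delta+(\beta-\delta)\kappa\Lambda(b^*).
\]
By \eqref{ei}, $(e_1-e_2)'(b)=-\frac12\omega(b)S(b)\,(f_1^b-f_2^b)'(b)$. At $b^*$ it follows that $e'=0$ and
\[
e''=\omega S'\Big(\frac{S'}{\Lambda}-(\beta-\delta)\kappa\Big)=\frac{\delta\,\omega S'}{\Lambda}>0,
\]
which proves the claim.

By (a) and its proof, $B(t)\to b^*$ and $\mathcal E(t)\to e(b^*)$. Hence \eqref{energy} and \eqref{lower} give $e(B(t))\le e(b^*)$ for all $t$. So $B$ never enters a certain punctured neighbourhood of $b^*$. Being continuous with limit $b^*$, it equals $b^*$ at all times.
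\end{proof}

\section{Conclusion}
With two discount rates and a bounded dividend rate, neither Markovian controls nor an infinite horizon force an equilibrium threshold to be constant. Expectations about future managements can sustain cycles and arbitrary sequences of high and low thresholds, although the model never changes. Restricting the search to stationary strategies is thus a genuine selection among equilibria. For unrestricted payments, $\beta>0$ and a constant non-negative drift, no such selection is needed among regular barriers.

The scope of both results should be kept in mind. The amplitude $\eta$ in Theorem~\ref{thm:main} is small, and we give no lower bound for it. The drift is specially constructed, and we do not decide whether the capped problem with an exactly constant drift has non-constant equilibria. Theorem~\ref{thm:sing} covers regular barriers only, and makes no claim about rough barriers or band strategies.

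\begin{thebibliography}{99}\small
\bibitem[Aronson, 1968]{Aronson} Aronson, D.~G. (1968). Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 22:607--694.
\bibitem[Asmussen and Taksar, 1997]{AT} Asmussen, S. and Taksar, M. (1997). Controlled diffusion models for optimal dividend pay-out. \emph{Insurance Math. Econom.}, 20:1--15.
\bibitem[Battaglini, 2026]{Batt} Battaglini, M. (2026). Chaos and unpredictability with time inconsistent policy makers. \emph{Theoretical Economics}, 21:241--280.
\bibitem[Bj\"ork et al., 2017]{BKM} Bj\"ork, T., Khapko, M. and Murgoci, A. (2017). On time-inconsistent stochastic control in continuous time. \emph{Finance Stoch.}, 21:331--360.
\bibitem[Boldrin and Montrucchio, 1986]{BM} Boldrin, M. and Montrucchio, L. (1986). On the indeterminacy of capital accumulation paths. \emph{J. Econom. Theory}, 40:26--39.
\bibitem[Cao et al., 2026]{CGLL} Cao, Y., Guan, G., Liang, Z. and Luo, X. (2026). Equilibrium singular dividend control under ambiguity aggregation of heterogeneous discount rates. arXiv:2606.25461.
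\bibitem[Chen et al., 2026]{Chen} Chen, X., Guan, G., Liang, Z. and Luo, X. (2026). Equilibrium singular dividend control with regime switching and bankruptcy under non-exponential discounting. arXiv:2610.19655.
\bibitem[Christensen and Lindensj\"o, 2019]{CL} Christensen, S. and Lindensj\"o, K. (2019). Moment constrained optimal dividends: precommitment \& consistent planning. arXiv:1909.10749.
\bibitem[Coullet et al., 1987]{CER} Coullet, P., Elphick, C. and Repaux, D. (1987). Nature of spatial chaos. \emph{Phys. Rev. Lett.}, 58:431--434.
\bibitem[Ekeland and Lazrak, 2010]{EL} Ekeland, I. and Lazrak, A. (2010). The golden rule when preferences are time inconsistent. \emph{Math. Financ. Econ.}, 4:29--55.
\bibitem[Hern\'andez and Junca, 2015]{HJ} Hern\'andez, C. and Junca, M. (2015). Optimal dividend payments under a time of ruin constraint: exponential claims. \emph{Insurance Math. Econom.}, 65:136--142.
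\bibitem[Hipp, 2003]{Hipp} Hipp, C. (2003). Optimal dividend payment under a ruin constraint: discrete time and state space. \emph{Bl\"atter der DGVFM}, 26:255--264.
\bibitem[Krusell and Smith, 2003]{KS} Krusell, P. and Smith, A.~A. (2003). Consumption-savings decisions with quasi-geometric discounting. \emph{Econometrica}, 71:365--375.
\bibitem[Krylov, 1980]{Krylov} Krylov, N.~V. (1980). \emph{Controlled Diffusion Processes}. Springer.
\bibitem[Ladyzhenskaya et al., 1968]{LSU} Ladyzhenskaya, O.~A., Solonnikov, V.~A. and Ural'tseva, N.~N. (1968). \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society.
\bibitem[Pol\'a\v{c}ik, 1991]{Pol} Pol\'a\v{c}ik, P. (1991). Complicated dynamics in scalar semilinear parabolic equations in higher space dimension. \emph{J. Differential Equations}, 89:244--271.
\bibitem[Shilnikov, 1965]{Shil} Shilnikov, L.~P. (1965). A case of the existence of a denumerable set of periodic motions. \emph{Soviet Math. Dokl.}, 6:163--166.
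\bibitem[Shreve et al., 1984]{SLG} Shreve, S.~E., Lehoczky, J.~P. and Gaver, D.~P. (1984). Optimal consumption for general diffusions with absorbing and reflecting barriers. \emph{SIAM J. Control Optim.}, 22:55--75.
\bibitem[Sorger, 2004]{Sorger} Sorger, G. (2004). Consistent planning under quasi-geometric discounting. \emph{J. Econom. Theory}, 118:118--129.
\bibitem[Strini and Thonhauser, 2021]{ST} Strini, J.~A. and Thonhauser, S. (2021). Time-inconsistent view on a dividend problem with penalty. arXiv:2109.14373.
\bibitem[Thonhauser and Albrecher, 2007]{TA} Thonhauser, S. and Albrecher, H. (2007). Dividend maximization under consideration of the time value of ruin. \emph{Insurance Math. Econom.}, 41:163--184.
\bibitem[Zhao et al., 2014]{ZWW} Zhao, Q., Wei, J. and Wang, R. (2014). On dividend strategies with non-exponential discounting. \emph{Insurance Math. Econom.}, 58:1--13.
\end{thebibliography}

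\end{document}
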